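# THE WORST-CASE PRICE OF STOCHASTIC CONSTRAINTS IN SIMULATION OPTIMIZATION OVER CONVEX SYMMETRIC CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalty methods handle stochastic constraints by passing to unconstrained simulation optimization. We determine the best rate exponent that any such reduction can guarantee when the objective and constraint functions lie in a known compact, convex, symmetric class. Runs are independent, the noise has bounded variance, and only runs are counted. Suppose that unconstrained problems in the class can be solved with error $O(n^{-\alpha})$ from $n$ runs, where $0<\alpha\le 1/2$, and let $\beta=\alpha(\alpha+1/2)$. If tightening the constraints changes the optimal value at most linearly, our algorithm converges almost surely from inside the feasible region with error $O((\log\log n/n)^{\beta})$. The exponent is sharp. For every $\alpha<1/2$, we construct a class in which the rate $n^{-\alpha}$ survives any fixed number of known constraints from the class, while one stochastic constraint rules out error $o(n^{-\beta})$ for every algorithm.

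## 1 INTRODUCTION

We ask how much simulation effort it can cost to add stochastic constraints to an optimization problem. The problem is

$$\underset{\theta\in\Theta}{\text{Maximize}}\ \ f(\theta)\qquad\text{subject to}\quad g_j(\theta)\le b_j,\quad j=1,\dots,m, \tag{1}$$

where $\Theta\subset\mathbb R^s$ is a Borel set and $f,g_1,\dots,g_m$ are expected values. A *run* at any $\theta\in\Theta$ returns an unbiased observation of each of these functions. For $\Delta\ge0$, let

$$f^*(\Delta)=\sup\{f(\theta): g_j(\theta)\le b_j-\Delta\text{ for all }j\},$$

with $\sup\emptyset=-\infty$, and write $f^*=f^*(0)$. An algorithm *converges from inside* if, almost surely, its reported points are eventually feasible and their objective values tend to $f^*$. We call a feasible problem *linearly sensitive* if

$$f^*-f^*(\Delta)=O(\Delta)\quad\text{as }\Delta\downarrow0. \tag{2}$$

For discrete $\Theta$, stochastic constraints have been treated by budget allocation (Hunter and Pasupathy 2013) and by penalties (Park and Kim 2015). For continuous $\Theta$ without such constraints, Chia and Glynn (2013) and Zhou and Spall (2026) obtained rates for random search. Wang, Balakrishnan, and Singh (2018) and Singh (2021) obtained minimax rates for particular smoothness classes.

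For continuous $\Theta$ with stochastic constraints, Hu and Andradóttir (2014) introduced Adaptive Search with Discarding and Penalization (ASDP), which replaces (1) by a sequence of unconstrained problems. They gave conditions for convergence from inside, without a rate, and observed slower progress when a constraint is binding. Recent guarantees concern convex problems (Abronin, Gasnikov, and Dvinskikh 2026) or stationarity conditions (Jin, Gao, and Lam 2026; Felice, Shashaani, and Roberts 2026). These results leave open the question behind the penalty approach: does the ability to solve unconstrained problems quickly imply the ability to solve constrained ones quickly?

We study this question for function classes $\mathcal F$ that are compact, convex, and symmetric. Convexity refers to the class, and its members need not be convex or even continuous. Examples on a cube include Hölder balls, unit balls of reproducing kernel Hilbert spaces with continuous kernels, and linear metamodels with coefficients in a norm ball. With exact function values and deterministic algorithms, optimization over a convex symmetric class is essentially as hard as uniform approximation (Wasilkowski 1984; Novak 1988). Constraints satisfying (2) then leave the rate unchanged. Krieg (2026) compares deterministic and randomized algorithms in that noiseless setting. With noise, Maiti, Xu, and Jamieson (2026) showed that adaptive sampling can beat fixed designs polynomially in a linear model. We know of no earlier result that compares constrained and unconstrained rates over all these classes under noise.

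Suppose that the noise has bounded variance and that $O(\varepsilon^{-p})$ runs suffice for unconstrained optimization over $\mathcal F$ to accuracy $\varepsilon$, where $p\ge2$. Put

$$q=\frac{2p^2}{p+2},\qquad \alpha=\frac1p,\qquad \beta=\frac1q=\alpha\Big(\alpha+\frac12\Big).$$

Theorem 1 shows that $O(\varepsilon^{-q})$ runs give, at any fixed confidence level, a feasible $O(\varepsilon)$-optimal solution of every linearly sensitive problem in the class. Theorem 2 shows that, for each $p>2$, there is a class for which this order cannot be improved. Known constraints from that class cost only a constant factor, so the loss is caused by having to simulate the constraint. For example, one stochastic constraint can raise a budget of order $\varepsilon^{-4}$ to order $\varepsilon^{-16/3}$, and under these assumptions it cannot raise it further. This is a worst case over classes. For uniformly Hölder classes on a bounded set of fixed dimension, we show that the loss is at most logarithmic.

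Section 2 describes the algorithm, and Section 3 establishes its rate. Section 4 proves that the exponent is optimal. Section 5 closes the paper.

## 2 THE ASRP ALGORITHM

We call our method Adaptive Search on Residuals with Penalization (ASRP). Its inputs are the class $\mathcal F$ and, for each $\varepsilon\in(0,1]$, an unconstrained solver $S_\varepsilon$ that uses $n(\varepsilon)$ observations. The precise requirements appear in Section 3.

We write $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. The notation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. Optimizers over compact sets are always selected measurably.

We use the following *median rule* (Nemirovsky and Yudin 1983). If an estimate has a required accuracy with probability at least $3/4$, then by Hoeffding's inequality the median of $\lceil8\log(1/\delta)\rceil$ independent copies has that accuracy with probability at least $1-\delta$. The same holds for pointwise medians of functions, with accuracy measured in $\|\cdot\|_\infty$. In particular, for $\tau\le\sigma$ and $\delta\le1/2$, a mean can be estimated within $\tau$ with failure probability $\delta$ from $O(\sigma^2\tau^{-2}\log(1/\delta))$ observations of variance at most $\sigma^2$.

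Three objects are attached to each accuracy $\varepsilon$. None of them requires simulation runs.

* **A grid.** Partition $\Theta$ into finitely many Borel cells on each of which every $h\in\mathcal F$ varies by at most $\varepsilon$. To do so, take a finite $\varepsilon/4$-net of $\mathcal F$ and cut the range of each of its members into intervals of length $\varepsilon/2$. Let $\Theta_\varepsilon$ contain one representative of each cell, and let $[\theta]$ be the representative of $\theta$.
* **A sampling distribution.** Run $S_\varepsilon$ with independent $\mathcal N(0,1)$ numbers in place of its observations, and pick one of its $n(\varepsilon)$ query points uniformly. Let $\mu_\varepsilon$ be the law of this point.
* **Weights.** For each $\theta\in\Theta_\varepsilon$, choose $\varphi_\theta\in L^2(\mu_\varepsilon)$ with
$$\|\varphi_\theta\|_{\mu_\varepsilon}\le6\varepsilon\sqrt{n(\varepsilon)},\qquad \sup_{h\in\mathcal F}|h(\theta)-\langle\varphi_\theta,h\rangle_{\mu_\varepsilon}|\le3\varepsilon. \tag{3}$$
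Lemma 1 shows that this is possible.

The *pilot estimate* of $h$ at accuracy $\varepsilon$ is

$$\tilde h(\theta)=\frac1{n(\varepsilon)}\sum_{k=1}^{n(\varepsilon)}\varphi_{[\theta]}(X_k)Y_k,$$

where the $X_k$ are independent draws from $\mu_\varepsilon$ and $Y_k$ is an observation of $h(X_k)$.

The pilot estimate is likely to be accurate at any given point, but it may have large errors somewhere. Algorithm 1 uses the solver to locate the errors of a current fit and discards the functions that share them.

**Algorithm 1** Recover$(h,\varepsilon)$.

1. Set $\eta=\varepsilon^{2p/(p+2)}$, $T=\lceil192+4224\,n(\varepsilon)\eta^2\rceil$, and $\mathcal C_1=\mathcal F$. Compute the pilot estimate $\tilde h$ at accuracy $\eta$.
2. For $t=1,\dots,T$, using fresh runs:
   * Choose $h_t\in\arg\min_{u\in\mathcal C_t}\|u-\tilde h\|_{\mu_\varepsilon}$.
   * Apply $S_\varepsilon$ to $(h-h_t)/2$ and to $(h_t-h)/2$. Call the outputs $\theta_t^+$ and $\theta_t^-$.
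   * By the median rule, obtain estimates $y_t^\pm$ of $h(\theta_t^\pm)$, each within $\varepsilon$ except with probability $1/(24T)$.
   * Set $\mathcal C_{t+1}=\{u\in\mathcal C_t:|u(\theta_t^\pm)-y_t^\pm|\le\varepsilon\text{ for both signs}\}$. If this set is empty, set $\mathcal C_{t+1}=\mathcal C_t$.
3. Return the pointwise median of $h_1,\dots,h_T$.

Algorithm 2 applies the indicator penalty and safety margin of Hu and Andradóttir (2014) to the recovered functions.

**Algorithm 2** Adaptive Search on Residuals with Penalization (ASRP).

For stages $i=1,2,\dots$, with $\xi=2^{-i}$ and $\delta=(i+1)^{-2}$:

1. For each $h\in\{f,g_1,\dots,g_m\}$, let $\hat h$ be the pointwise median of $\lceil8\log((m+1)/\delta)\rceil$ independent outputs of Recover$(h,\xi/10)$.
2. Output a maximizer over $\Theta_\xi$ of
$$\hat f(\theta)-3\cdot\mathbb 1\{\hat g_j(\theta)>b_j-\xi\text{ for some }j\}.$$

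After $n$ runs, the reported point $\hat\theta_n$ is the output of the last completed stage.

## 3 CONVERGENCE ANALYSIS

The analysis rests on three assumptions.

**Assumption 1** Given the past, the output of a run has a law that depends only on the chosen point. The error of each of its components has a law in a set $\mathcal E$ of laws with mean zero and variance at most one. The set $\mathcal E$ contains $\mathcal N(0,1)$ and is closed under multiplying the error by a constant in $[-1,1]$.

**Assumption 2** The functions $f,g_1,\dots,g_m$ belong to a known class $\mathcal F$ of Borel functions from $\Theta$ to $[-1,1]$. The class is convex, symmetric ($\mathcal F=-\mathcal F$), and compact in $\|\cdot\|_\infty$.

**Assumption 3** There are $K\ge1$ and $p\ge2$ such that, for each $\varepsilon\in(0,1]$, a possibly adaptive and randomized algorithm $S_\varepsilon$ has the following property. Given $n(\varepsilon)=\lceil K\varepsilon^{-p}\rceil$ observations of any $h\in\mathcal F$, with any errors allowed by Assumption 1, it returns a point $\theta$ with $h(\theta)\ge\sup h-\varepsilon$ with probability at least $3/4$.

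Assumption 1 allows the components of a run to be dependent. It covers Gaussian, sub-Gaussian, and finite-variance noise, and the solver need only work for the chosen set $\mathcal E$. Assumptions 2 and 3 are not needed for ASDP. Here they specify the unconstrained rate against which we compare.

**Theorem 1** *Let Assumptions 1–3 hold. The implied constants in (a) and in the bound on $e_n$ depend only on $K$, $p$, and $m$.*

*(a) For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, one stage of ASRP with $\xi=\varepsilon/3$ uses $O(\varepsilon^{-q}\log(1/\delta))$ runs. If $f^*(\varepsilon)>-\infty$, then with probability at least $1-\delta$ its output is feasible and has objective value at least $f^*(\varepsilon)-\varepsilon$.*

*(b) There is a deterministic sequence $e_n=O((\log\log n/n)^\beta)$ with the following property. If (1) has a strictly feasible point, then almost surely, for all large $n$, the point $\hat\theta_n$ is feasible and $f(\hat\theta_n)\ge f^*(e_n)-e_n$. In particular, under (2),*

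$$0\le f^*-f(\hat\theta_n)=O\big((\log\log n/n)^{\beta}\big)\quad\text{for all large }n,\text{ almost surely.}$$

We prove two lemmas first. The first extracts information from the behavior of the solver on pure noise, a device also used by Hanneke and Wang (2024). Its part (b) is the duality argument for linear functionals familiar from Donoho (1994).

**Lemma 1** *Let $n=n(\varepsilon)$ and $\mu=\mu_\varepsilon$.*

*(a) If $h\in\mathcal F$ and $\|h\|_\infty\ge3\varepsilon$, then $\|h\|_\mu\ge1/(2\sqrt n)$.*

*(b) Weights satisfying (3) exist.*

*(c) The pilot estimate satisfies $E(\tilde h(\theta)-h(\theta))^2\le88\varepsilon^2$ for all $h\in\mathcal F$ and $\theta\in\Theta$.*

**Proof.** (a) If $\sup h-\inf h\le2\varepsilon$, then $|h|\ge\varepsilon\ge n^{-1/2}$ everywhere, and we are done. Otherwise, the sets of $\varepsilon$-optimal points of $h$ and of $-h$ are disjoint. Let $P_h$ be the law of the complete record of $S_\varepsilon$ on $h$ with $\mathcal N(0,1)$ errors. Assumption 3 gives total variation distance $d_{\rm TV}(P_h,P_{-h})\ge1/2$. The chain rule for relative entropy gives $\mathrm{KL}(P_0\|P_{\pm h})=n\|h\|_\mu^2/2$. By Pinsker's inequality $d_{\rm TV}\le\sqrt{\mathrm{KL}/2}$ and the triangle inequality, $1/2\le\sqrt n\,\|h\|_\mu$.

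(b) Let $L=6\varepsilon\sqrt n$. If $\|h\|_\infty>3\varepsilon$, apply (a) to $3\varepsilon h/\|h\|_\infty\in\mathcal F$ to get $\|h\|_\infty\le L\|h\|_\mu$. Hence, for every $h\in\mathcal F$,

$$\min_{\|\varphi\|_\mu\le L}\big(h(\theta)-\langle\varphi,h\rangle_\mu\big)=h(\theta)-L\|h\|_\mu\le3\varepsilon .$$

The expression in parentheses is affine and continuous in each variable, both domains are convex, and the ball is weakly compact. The minimax theorem (Sion 1958) therefore gives one $\varphi$ that works for all $h$. Symmetry of $\mathcal F$ gives the absolute value in (3).

(c) The bias is at most $3\varepsilon+\varepsilon$. Since $E[Y_k^2\mid X_k]\le2$, the variance is at most $2L^2/n=72\varepsilon^2$. ∎

The next lemma counts corrections, as in learning from counterexamples (Angluin 1988). A more accurate pilot estimate costs more runs but leaves fewer corrections to make. Balancing these two costs produces the exponent $q$.

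**Lemma 2** *For $h\in\mathcal F$ and $\varepsilon\in(0,1]$, Algorithm 1 uses $O(\varepsilon^{-q})$ runs. With probability at least $3/4$, its output is within $10\varepsilon$ of $h$ in $\|\cdot\|_\infty$.*

**Proof.** Write $n=n(\varepsilon)$ and $\mu=\mu_\varepsilon$, and define $h_{T+1}$ by the same rule as the other $h_t$. The functions $\pm(h-h_t)/2$ lie in $\mathcal F$. If $Y$ is an observation of $h(\theta)$, then $\pm(Y-h_t(\theta))/2$ are observations of these functions with error laws in $\mathcal E$. Thus Assumption 3 applies to each call, conditionally on the past.

Call round $t$ *bad* if $\|h-h_t\|_\infty>10\varepsilon$. Let $A_t$ be the indicator that $|h-h_t|>8\varepsilon$ at $\theta_t^+$ or at $\theta_t^-$. Let $\pi_t$ be the conditional mean of $A_t$ given everything before round $t$. In a bad round, one of the two residuals has supremum above $5\varepsilon$, so $\pi_t\ge3/4$.

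Each of the following events fails with probability at most $1/12$:

1. $\|\tilde h-h\|_\mu^2\le1056\eta^2$. This follows by integrating Lemma 1(c), at accuracy $\eta$, against $\mu$ and using Markov's inequality.
2. All $2T$ estimates $y_t^\pm$ are within $\varepsilon$ of their targets.
3. $\sum_{t\le T}(\pi_t-A_t)<T/8$. This martingale has variance at most $T/4$, so Chebyshev's inequality bounds the failure probability by $16/T$.

Assume that all three occur. Then $h\in\mathcal C_t$ for all $t$. If $A_t=1$, then $h_{t+1}$ is within $2\varepsilon$ of $h$ at a point where $h_t$ is more than $8\varepsilon$ away from $h$. Lemma 1(a), applied to $(h_{t+1}-h_t)/2\in\mathcal F$, gives $\|h_{t+1}-h_t\|_\mu^2\ge1/n$.

Since $h_t$ is a projection of $\tilde h$ onto the convex set $\mathcal C_t$, which contains $h_{t+1}$,

$$\|h_{t+1}-\tilde h\|_\mu^2\ge\|h_t-\tilde h\|_\mu^2+\|h_{t+1}-h_t\|_\mu^2 .$$

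Summing over $t$ and using $h\in\mathcal C_{T+1}$, we obtain

$$\sum_{t\le T} A_t\le n\|h_{T+1}-\tilde h\|_\mu^2\le n\|h-\tilde h\|_\mu^2\le1056\,n\eta^2\le T/4 .$$

Hence $\sum_t\pi_t<3T/8$, and fewer than $T/2$ rounds are bad. The pointwise median is therefore within $10\varepsilon$ of $h$ everywhere.

It remains to count runs. Since $\eta\le\varepsilon$ and $n\varepsilon^2\ge1$, we have $T=O(n\varepsilon^2)$. Each round therefore uses $2n+O(\varepsilon^{-2}\log T)=O(n)$ runs. The total is

$$O\big(n(\eta)+n+n^2\eta^2\big)=O\big(\eta^{-p}+\varepsilon^{-p}+\varepsilon^{-2p}\eta^2\big)=O(\varepsilon^{-q}).\qquad∎$$

**Proof of Theorem 1.** (a) Lemma 2 gives the cost. By the median rule, with probability at least $1-\delta$ all $m+1$ estimates are uniformly within $\xi$ of their targets. Assume this event.

Take any $\theta$ with $g_j(\theta)\le b_j-3\xi$ for all $j$. Its representative in $\Theta_\xi$ satisfies $\hat g_j([\theta])\le b_j-\xi$ and is not penalized. Since $|\hat f|\le1$, the output $\theta'$ is not penalized either, so it is feasible. Moreover,

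$$f(\theta')\ge\hat f(\theta')-\xi\ge\hat f([\theta])-\xi\ge f(\theta)-3\xi .$$

Taking the supremum over $\theta$ proves (a).

(b) The failure probabilities $(i+1)^{-2}$ are summable. By the Borel–Cantelli lemma, almost surely the conclusion of (a) holds in all late stages. Stage lengths are deterministic. Let $i$ be the last stage completed within $n$ runs, and put $e_n=3\cdot2^{-i}$. Stage $i+1$ is incomplete, so $n=O(2^{qi}\log(i+2))$. Stage $i$ alone uses at least $4^i$ runs, so $i\le\log n$. These two bounds give the order of $e_n$. ∎

Regularity in a fixed dimension removes the loss in the exponent.

**Proposition 1** *In addition to Assumptions 1–3, let $\Theta$ be bounded and let the members of $\mathcal F$ satisfy a common Hölder condition. Then a variant of ASRP satisfies Theorem 1(b) with $e_n=O((\log n/n)^\alpha)$. The constant now also depends on $s$, the diameter of $\Theta$, and the Hölder condition.*

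**Proof.** We may choose grids with $\log|\Theta_\eta|=O(\log(2/\eta))$. By Lemma 1(c), a pilot estimate at accuracy $\eta$ errs by at most $19\eta$ at a given point with probability at least $3/4$. It is also constant on cells. The pointwise median of $\lceil8\log((m+1)|\Theta_\eta|/\delta)\rceil$ copies is thus uniformly within $20\eta$, except with probability $\delta/(m+1)$. Use this estimate, with $\eta=\xi/20$, in step 1 of ASRP. Stage $i$ then costs $O(i2^{pi})$ runs, and the preceding proof applies. ∎

Neither convexity nor symmetry can be omitted from Theorem 1. Let $\Theta=\{-1,0,1,2,\dots\}$, and let $w_k\le1$ decrease to zero. Consider the functions with $h(-1)=-1$, $h(0)=1$, and $|h(k)|\le w_k$ for $k\ge1$. They form a compact convex class, and its union with its negative is compact and symmetric. In both classes a bounded number of runs finds a maximizer with probability $3/4$. A constraint that excludes only the point $0$ forces a search for a single spike among the points with $w_k>2\varepsilon$. Their number can grow arbitrarily fast as $\varepsilon\downarrow0$.

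## 4 WORST-CASE ANALYSIS

We now show that no method improves on the exponent in Theorem 1. For a problem with one constraint $g\le b$, define the loss

$$\ell(\theta)=f^*-f(\theta)+4\,(g(\theta)-b)^+ .$$

At feasible points this is the optimality gap.

**Theorem 2** *For every $p>2$, there are a compact set $\Theta\subset\mathbb R$ and a class $\mathcal F$ of continuous functions as in Assumption 2 with the following properties.*

*(a) Fix $m\ge0$. Let $g_1,\dots,g_m\in\mathcal F$ be known exactly, let (1) be feasible, and let $f\in\mathcal F$ be observed as in Assumption 1. For every $\eta\in(0,1]$, $O(\eta^{-p})$ runs suffice to find a feasible point with objective value at least $f^*-\eta$, with probability at least $3/4$. The constant depends only on $p$ and $m$. In particular, Assumption 3 holds.*

*(b) There is a probability distribution on problems with one stochastic constraint, all having $f,g\in\mathcal F$ and $f^*-f^*(\Delta)\le4\Delta$ for $0\le\Delta\le1/8$, such that the following holds under independent $\mathcal N(0,1)$ errors. For every algorithm and almost every problem, the reported points satisfy*

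$$\limsup_{n\to\infty}\,n^{\beta}\,\ell(\hat\theta_n)>0\quad\text{almost surely}. \tag{4}$$

*Moreover, there are $c'>0$ and $\varepsilon_l\downarrow0$ such that, for all large $l$, every algorithm using at most $c'\varepsilon_l^{-q}$ runs on the random problem has loss at least $\varepsilon_l/4$ with probability at least $1/2$.*

Thus $O(\varepsilon^{-q})$ in Theorem 1(a) cannot be replaced by $o(\varepsilon^{-q})$. The almost sure rate in Theorem 1(b) is optimal up to the factor $(\log\log n)^\beta$.

In our construction, the optimum is hidden in one of many high-dimensional *sheets*. With known constraints, the value of a sheet is determined by a few norms and inner products, which are cheap to estimate. Screening by norm estimation is also the idea behind the separation of Maiti, Xu, and Jamieson (2026). With an unknown constraint, the value of a sheet depends on whether the parameters of $f$ and $g$ are the two halves of one codeword. Deciding this is as costly, up to a constant, as estimating the parameters.

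### 4.1 The Class

On $\mathbb R^D$ we use the normalized inner product $\langle x,y\rangle=D^{-1}\sum_rx_ry_r$ and its norm $|x|$. Let $c=2^{-17}$. We need a code that is well separated but statistically close to the whole cube, in the spirit of soft covering (Wyner 1975).

**Lemma 3** *For all large $D$, there is a set $W\subset\{\pm1\}^D\times\{\pm1\}^D$ of $\lceil e^{cD}\rceil$ words such that:*

*(a) Distinct words $(u,v)$ and $(u',v')$ satisfy $\langle u,u'\rangle\le1/128$ and $\langle v,v'\rangle\le1/128$.*

*(b) For every polynomial $R$ of degree at most two on $\mathbb R^{2D}$, the proportions of $W$ and of $\{\pm1\}^{2D}$ on which $R>0$ differ by at most $e^{-cD/4}$.*

**Proof.** Draw $M=\lceil e^{cD}\rceil$ words independently and uniformly. By Hoeffding's inequality, some pair of draws violates the inequalities in (a) with probability at most $M^2e^{-D/2^{15}}\to0$. Otherwise the draws are also distinct.

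The positivity sets of a $d$-dimensional space of functions cut at most $(N+1)^d$ subsets out of $N$ points (Devroye, Györfi, and Lugosi 1996, Chapter 13). So (b) involves $e^{O(D^3)}$ subsets of the cube. By Hoeffding's inequality, each violates (b) with probability at most $2\exp(-2e^{cD/2})$. A union bound completes the proof. ∎

For small $\varepsilon>0$, put $\gamma=\varepsilon^{2p/(p+2)}$ and $D=\lceil\gamma^{1-p/2}\rceil$. Then

$$\gamma\le\varepsilon/8,\qquad D\gamma^{-2}\asymp\varepsilon^{-p},\qquad D^2\gamma^{-2}\asymp\gamma^{-p}=\varepsilon^{-q},\qquad \varepsilon^2/D\le\gamma^{2/p+p/2}\le\gamma^2. \tag{5}$$

Let $X=X^1\cup X^2\cup\{w/2:w\in W\}\subset\mathbb R^D\times\mathbb R^D$, where

$$X^1=\{(x,y):|x|\le1,\ |y|\le1/8\},\qquad X^2=\{(x,y):|x|\le1/8,\ |y|\le1\}.$$

The *block* at scale $\varepsilon$ is the compact set $B=\{1,\dots,D\}\times(X\sqcup\{1,\dots,2D\})$. Points with first coordinate $i$ form *sheet* $i$, and the points $(i,r)$ with $r\in\{1,\dots,2D\}$ are its *probes*. For a parameter $z=(z_1,\dots,z_D)$ with $z_i=(a_i,a_i')\in[-1,1]^D\times[-1,1]^D$, define

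$$F_z(i,(x,y))=\varepsilon\big(\langle x,a_i\rangle+\langle y,a_i'\rangle\big),\qquad F_z(i,r)=\gamma z_{i,r}.$$

Then $|F_z|\le2\varepsilon$, and every $F_z$ vanishes at $(1,(0,0))$.

Take scales $\varepsilon_{l+1}=\exp(-1/\varepsilon_l)$ with blocks $B_l$. Choose $\varepsilon_1\le1/5$ so small that Lemma 3 and (5) apply at every level and

$$\sum_{k>l}\varepsilon_k\le2\varepsilon_{l+1}\le\varepsilon_l/4\quad\text{for all }l. \tag{6}$$

Let $\Theta=[0,1]\times\prod_lB_l$, and let $\mathcal F$ consist of the functions

$$(t,\theta_1,\theta_2,\dots)\mapsto z^0t+\sum_{l\ge1}F_{z^l}(\theta_l),\qquad |z^0|\le1/2 .$$

The series converges uniformly. Hence these functions are continuous and bounded by one, and $\mathcal F$ is a continuous linear image of a product of cubes. It is therefore compact, convex, and symmetric. Any one summand can be observed by itself, by placing the other coordinates where their summands vanish.

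Every nonempty compact metrizable space is a continuous image of the Cantor set, and taking the least preimage gives a Borel right inverse. These maps transfer functions and algorithms between $\Theta$ and a compact subset of $\mathbb R$. It therefore suffices to work on the product space.

### 4.2 Known Constraints

We need two estimation tools. The first is a multilevel estimator (compare Giles 2008).

**Lemma 4** *Let $a\in[-1,1]^D$, and suppose that each $\gamma a_r$ can be observed with mean-zero errors of variance at most one. Let $\rho\in(0,1]$, and let $e,a^\circ\in\mathbb R^D$ be known, with $|e|\le1$. Each of $\langle e,a\rangle$ and $|a-a^\circ|$ can be estimated within $\rho$, with probability at least $3/4$, from $O(\gamma^{-2}\rho^{-2}\log^3(2/\rho))$ observations. The constant is absolute.*

**Proof.** Let $J$ be a uniform coordinate and $Y$ an observation of $\gamma a_J$. Then $e_JY/\gamma$ has mean $\langle e,a\rangle$ and second moment at most $2\gamma^{-2}$. Averaging proves the first claim.

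For the second, put $s_r=|a_r-a_r^\circ|$, $S=|a-a^\circ|$, and $L=\lceil\log_2(8/\rho)\rceil$. For $1\le k\le L$, let $N_k=\lceil2048L4^{-k}\rho^{-2}\rceil$. Let $\hat a_{r,k}$ denote a median-rule estimate of $a_r$ within $2^{-k}$, with failure probability at most $1/(16\sum_kN_k)$. It costs $O(\gamma^{-2}4^kL)$ observations. Set $\hat a_{r,0}=0$, which is always within $1$ of $a_r$, and define

$$s_{r,k}=\big(|\hat a_{r,k}-a_r^\circ|-2^{-k}\big)^+ .$$

Let $Z$ be the known number $D^{-1}\sum_rs_{r,0}^2$ plus, for each $k=1,\dots,L$, the average of $N_k$ independent copies of $s_{J,k}^2-s_{J,k-1}^2$. Each copy uses a fresh $J$ and fresh estimates. The total cost is $O(\gamma^{-2}\rho^{-2}L^3)$.

For the analysis, replace every failed estimate by the true value. This changes $Z$ with probability at most $1/8$. Now $s_r-2^{1-k}\le s_{r,k}\le s_r$ always holds, and so

$$0\le s_r^2-s_{r,k}^2\le2^{2-k}s_r,\qquad |s_{r,k}^2-s_{r,k-1}^2|\le2^{3-k}s_r .$$

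The expectations telescope, giving $|EZ-S^2|\le2^{2-L}S\le\rho S/2$. Also,

$$\operatorname{Var}Z\le\sum_{k=1}^L\frac{64\cdot4^{-k}S^2}{N_k}\le\frac{\rho^2S^2}{32}.$$

By Chebyshev's inequality, $|Z-S^2|\le\rho S$ except with probability $1/8$. This inequality implies $|\sqrt{Z^+}-S|\le\rho$. ∎

The second tool is median elimination (Even-Dar, Mannor, and Mansour 2006), in the form that we need.

**Lemma 5** *Suppose that each of $k$ numbers can be estimated within any $\tau\in(0,\eta]$, with probability at least $3/4$, from at most $A\tau^{-r}$ runs, where $r\ge2$. Then $O(kA\eta^{-r})$ runs identify, with probability at least $0.99$, one that is within $O(\eta)$ of the largest. The constants depend only on $r$.*

**Proof.** In round $t$, estimate every survivor within $\tau_t=2^{-t/(2r)}\eta$ with failure probability $\delta_t=2^{-t}/300$. Keep the better half, rounded up, and stop when one remains. The best surviving value can fall by more than $2\tau_t$ only if its own estimate fails or at least half of the estimates fail. By Markov's inequality, this has probability at most $3\delta_t$. These probabilities sum to at most $0.01$, and $\sum_t\tau_t=O(\eta)$. Round $t$ has at most $4k2^{-t}$ survivors and costs $O(kA\eta^{-r}t2^{-t/2})$, which is summable. ∎

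**Proof of Theorem 2(a).** It suffices to achieve error $O(\eta)$ for $\eta\le\varepsilon_1$. Let $l$ be the last level with $\varepsilon_l\ge\eta$. We write $\varepsilon,\gamma,D$ for the quantities at this level, and $F=F_z$ for the level-$l$ summand of $f$.

*Step 1: reduction to one block.* By (6), later levels contribute at most $4\eta$ to $|f|$. The number of parameters at earlier levels, and the reciprocals of their $\gamma$'s, are bounded by a power of $1/\varepsilon_{l-1}=\log(1/\varepsilon_l)\le\log(1/\eta)$. With probability $0.99$, we can therefore estimate all of them and $z^0$ within $\eta$, using $\eta^{-2}$ times a power of $\log(1/\eta)$ runs. This is $O(\eta^{-p})$. We obtain a known continuous function $G$, depending only on $t$ and the earlier levels, such that $f(\theta)=G(\theta)+F(\theta_l)+O(\eta)$ uniformly.

For $\omega\in B_l$, define

$$\Phi(\omega)=\max\{G(\theta):\theta\text{ is feasible and }\theta_l=\omega\},$$

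with value $-\infty$ if there is no such $\theta$. This function is known and upper semicontinuous. It is enough to maximize $\Phi+F$ within $O(\eta)$ and return a $\theta$ attaining $\Phi(\omega)$. We ignore probes, and sets $\{i\}\times X$, on which $\Phi$ is identically $-\infty$.

*Step 2: the best probe.* If $\gamma\le\eta$, take the probe with the largest $\Phi$. Otherwise apply Lemma 5, with $r=2$, to the $2D^2$ probes. By (5), this costs $O(D^2\eta^{-2})=O(\gamma^{2-p}\eta^{-2})=O(\eta^{-p})$.

*Step 3: the value of one sheet.* Fix $i$, write $z_i=(a,a')$, and let $V_i$ be the maximum of $\Phi+F$ over $\{i\}\times X$. The constraints have $2m$ known parameter vectors in $\mathbb R^D$ on this sheet. Let $\Pi$ be the orthogonal projection onto their span. Then $\Phi(i,(x,y))$ depends on $(x,y)$ only through $(\Pi x,\Pi y)$.

Call $(u,v)\in W$ *ordinary* if $|\Pi u|\le1/4$ and $|\Pi v|\le1/4$. In that case $(u,v)/2$ is the midpoint of

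$$(u-\Pi u/2,\ \Pi v/2)\in X^1\quad\text{and}\quad(\Pi u/2,\ v-\Pi v/2)\in X^2 .$$

All three points have the same projections, hence the same $\Phi$, and $F$ is linear in $(x,y)$. So ordinary words can be ignored in computing $V_i$.

At most $256\cdot25^m$ words are not ordinary. To see this, take a $1/2$-net of the unit sphere in the range of $\Pi$, of size at most $5^{2m}$. If $|\Pi u|>1/4$, then $\langle u,e\rangle>1/8$ for some $e$ in the net. If $k\ge1$ words satisfy this for the same $e$, then Lemma 3(a) gives $k^2/64<|\sum u|^2\le k+k^2/128$, so $k<128$. The same argument applies to $v$.

On $X^1$ or $X^2$, with radii $(r_1,r_2)$, the largest value of $F$ among points with projections $(x_0,y_0)$ is

$$\varepsilon\Big(\langle x_0,\Pi a\rangle+\langle y_0,\Pi a'\rangle+\sqrt{r_1^2-|x_0|^2}\,|a-\Pi a|+\sqrt{r_2^2-|y_0|^2}\,|a'-\Pi a'|\Big).$$

Consequently, $V_i$ is a known $O(\varepsilon)$-Lipschitz function of a bounded number of quantities:

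* the coordinates of $\Pi a$ and $\Pi a'$ in an orthonormal basis of the range of $\Pi$;
* the norms $|a-\Pi a|$ and $|a'-\Pi a'|$;
* the products $\langle u,a\rangle$ and $\langle v,a'\rangle$ for the words that are not ordinary.

Lemma 4 and the median rule estimate all of these from the probes. For the norms, take $a^\circ$ to be the estimate of the projection and use the triangle inequality. Since $p>2$, we can thus estimate $V_i$ within any $\tau\le\varepsilon$, with probability at least $3/4$, from $O(\gamma^{-2}(\varepsilon/\tau)^p)$ runs.

*Step 4: the best sheet.* Apply Lemma 5, with $r=p$, to $V_1,\dots,V_D$. By (5), this costs $O(D\gamma^{-2}\varepsilon^p\eta^{-p})=O(\eta^{-p})$.

On the selected sheet, average $O(\gamma^{-2}(\varepsilon/\eta)^2)$ observations at each of the $2D$ probes. This again costs $O(\eta^{-p})$. By Markov's inequality, with probability $0.99$ it determines $a$ and $a'$ within $\eta/\varepsilon$ in the norm $|\cdot|$. Then $F$ is known within $2\eta$ on $\{i\}\times X$, and we maximize the resulting estimate of $\Phi+F$ there.

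Finally, compare this point with the probe from Step 2, using $O(\eta^{-2})$ runs and failure probability $0.01$. The failure probabilities of all steps sum to at most $0.05$. ∎

### 4.3 One Stochastic Constraint

**Proof of Theorem 2(b).**

*Step 1: the random problem.* Independently at each level, choose a sheet $I$ uniformly. Draw $z_I$ uniformly from $W$, and draw the other $z_i=(a_i,a_i')$ independently and uniformly from $\{\pm1\}^{2D}$. Condition on the event

$$\langle u,a_i\rangle\le1/4\quad\text{for all }i\ne I\text{ and all }(u,v)\in W. \tag{7}$$

Its complement has probability at most $D|W|e^{-D/32}$. This tends to zero with the level, and it is below one at all levels if $\varepsilon_1$ is small.

Let $f_l$ be the block function with parameters $(a_i,0)$, and let $g_l$ be the one with parameters $(0,-a_i')$. Set

$$f=-\frac t2+\sum_lf_l(\theta_l),\qquad g=-\frac t8+\sum_lg_l(\theta_l),\qquad b=-\sum_l\frac{\varepsilon_l}2 .$$

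We have $|f_l|\le\varepsilon_l$ and $|g_l|\le\varepsilon_l$. At the *planted point* $\omega_l=(I,z_I/2)$, we have $f_l=\varepsilon_l/2$ and $g_l=-\varepsilon_l/2$. Every other point of $B_l$ satisfies

$$f_l\le\varepsilon_l/8\quad\text{or}\quad g_l\ge-\varepsilon_l/8. \tag{8}$$

Indeed, the second inequality holds on $X^1$. The first holds on $X^2$, at probes by (5), and at the remaining codeword points by (7) and Lemma 3(a).

*Step 2: small loss requires the planted points.* Let $f^\circ=\sum_l\varepsilon_l/2$, and define $\ell$ for the moment with $f^\circ$ in place of $f^*$. Suppose that $l$ is the first level with $\theta_l\ne\omega_l$. By (6),

$$f^\circ-f(\theta)\ge\frac t2+\frac{3\varepsilon_l}8-f_l(\theta_l),\qquad g(\theta)-b\ge-\frac t8+\frac{3\varepsilon_l}8+g_l(\theta_l).$$

In the first case of (8), the first bound gives $\ell(\theta)\ge\varepsilon_l/4$. In the second case, adding four times the second bound to the first gives $\ell(\theta)\ge-5\varepsilon_l/8+\varepsilon_l\ge\varepsilon_l/4$.

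If instead $\theta_l=\omega_l$ at every level, then $f=f^\circ-t/2$ and $g=b-t/8$. It follows that $f^*=f^\circ$ and that $f^*(\Delta)\ge f^*-4\Delta$ for $\Delta\le1/8$. Since the scales decrease, we also have, for every $l$,

$$\theta_l\ne\omega_l\ \Longrightarrow\ \ell(\theta)\ge\varepsilon_l/4. \tag{9}$$

*Step 3: a sheet cannot be tested cheaply.* Fix a level $l$ and an algorithm with $n$ runs. Reveal all other levels to the algorithm. Drop the conditioning on (7) at level $l$, which changes probabilities by $o(1)$ as $l\to\infty$. Let $P^i$ be the resulting law given $I=i$. Let $P^0$ be the law when all of $z_1,\dots,z_D$ are uniform on the cube. Put $\lambda=c/16$ and $n_0=\lfloor\lambda^2D\gamma^{-2}\rfloor$.

Fix $i$ and condition on the parameters of the other sheets, whose law is the same under $P^i$ and $P^0$. Stop the algorithm if it requests an $(n_0+1)$th run whose level-$l$ coordinate is on sheet $i$, before that run is made.

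After known terms are subtracted, a run on sheet $i$ observes two linear functionals of $z_i$ in independent $\mathcal N(0,1)$ noise. Each coefficient vector has ordinary squared Euclidean length at most $\max(\gamma^2,\varepsilon^2/D)=\gamma^2$, by (5). This Gaussian experiment makes sense for every value $z\in\mathbb R^{2D}$ of $z_i$. The likelihood ratio of the stopped record, relative to $z=0$, is

$$\Lambda(z)=\exp\big(\zeta^{\mathsf T}z-\tfrac12z^{\mathsf T}Qz\big).$$

Here $\zeta$ and $Q$ are functions of the record, $Q$ is positive semidefinite, and $\operatorname{tr}Q\le2\gamma^2n_0\le2\lambda^2D$.

Following the method of mixtures (Robbins 1970), let $\bar\Lambda$ be the average of $\Lambda(z)$ over $z\sim\mathcal N(0,\lambda^{-1}\mathrm{Id})$. It has mean one under $z=0$, and Gaussian integration gives

$$\bar\Lambda=\det(\mathrm{Id}+Q/\lambda)^{-1/2}\exp\big(\tfrac12\zeta^{\mathsf T}(Q+\lambda\,\mathrm{Id})^{-1}\zeta\big).$$

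On the cube, $z^{\mathsf T}z=2D$. Completing the square therefore yields, for all $z\in\{\pm1\}^{2D}$,

$$\Lambda(z)=e^{\lambda D}\exp\big(\zeta^{\mathsf T}z-\tfrac12z^{\mathsf T}(Q+\lambda\,\mathrm{Id})z\big)\le e^{\lambda D}\det(\mathrm{Id}+Q/\lambda)^{1/2}\bar\Lambda\le e^{2\lambda D}\bar\Lambda .$$

The last step uses $\det(\mathrm{Id}+Q/\lambda)\le e^{\operatorname{tr}Q/\lambda}$.

For $y>0$, the set $\{z:\Lambda(z)>y\}$ is the positivity set of a polynomial of degree at most two. Integrating Lemma 3(b) over $y$ gives, for every record,

$$\Big|\operatorname*{avg}_{z\in W}\Lambda(z)-\operatorname*{avg}_{z\in\{\pm1\}^{2D}}\Lambda(z)\Big|\le e^{-cD/4}e^{2\lambda D}\bar\Lambda=e^{-cD/8}\bar\Lambda .$$

Take expectations under $z=0$, and then average over the other sheets. We conclude that every event $A$ determined by the stopped record satisfies

$$|P^i(A)-P^0(A)|\le e^{-cD/8}. \tag{10}$$

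*Step 4: most sheets go untested.* Let $A_i$ be the event that the algorithm requests more than $n_0$ runs on sheet $i$, or reports a point whose level-$l$ coordinate is on sheet $i$. This event is determined by the stopped record for sheet $i$. At most $n/n_0+1$ of the events $A_1,\dots,A_D$ can occur together. By (9) and (10),

$$P\big(\ell(\hat\theta_n)<\varepsilon_l/4\big)\le\frac1D\sum_{i=1}^DP^i(A_i)+o(1)\le\frac n{Dn_0}+o(1), \tag{11}$$

where $o(1)$ is uniform over algorithms. By (5), $Dn_0\asymp\varepsilon_l^{-q}$. Taking $n\le Dn_0/4$ proves the last assertion of the theorem.

To prove (4), fix $\kappa\in(0,1)$ and let $n_l=\lfloor\kappa Dn_0\rfloor$ at level $l$. By (11) and the reverse Fatou lemma, with probability at least $1-\kappa$ we have $\ell(\hat\theta_{n_l})\ge\varepsilon_l/4$ for infinitely many $l$. Since $n_l^\beta\varepsilon_l$ is bounded away from zero for large $l$, the limit superior in (4) is then positive. As $\kappa$ is arbitrary, it is positive with probability one under the joint law of the problem and the simulation. Fubini's theorem gives (4) for almost every fixed problem. ∎

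## 5 CONCLUSION

For compact convex symmetric classes, independent runs with bounded variance, and linearly sensitive constraints, an unconstrained rate exponent $\alpha\le1/2$ guarantees the constrained exponent $\alpha(\alpha+1/2)$, with almost sure convergence from inside. For $\alpha<1/2$, no larger exponent can be guaranteed, even on classes where known constraints leave the rate unchanged. No choice of penalty can therefore make the passage to unconstrained problems lossless in general.

The results count simulation runs. ASRP also computes weights and projections and maximizes over a grid, and we make no claim about that computational cost. We have not determined whether the factor $(\log\log n)^\beta$ in the almost sure rate is necessary, or how the exponent changes with common random numbers.

## REFERENCES

Abronin, V., A. Gasnikov, and D. Dvinskikh. 2026. "Gradient-Free Methods for Stochastic Convex Optimization with Stochastic Functional Constraints". arXiv:2609.35946.

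Angluin, D. 1988. "Queries and Concept Learning". *Machine Learning* 2:319–342.

Chia, Y. L., and P. W. Glynn. 2013. "Limit Theorems for Simulation-Based Optimization via Random Search". *ACM Transactions on Modeling and Computer Simulation* 23 (3).

Devroye, L., L. Györfi, and G. Lugosi. 1996. *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

Donoho, D. L. 1994. "Statistical Estimation and Optimal Recovery". *Annals of Statistics* 22:238–270.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.

Felice, N., S. Shashaani, and L. Roberts. 2026. "An Adaptive Sampling Interior-Point Trust-Region Method for Derivative-Free Stochastic Optimization with General Constraints". arXiv:2612.00632.

Giles, M. B. 2008. "Multilevel Monte Carlo Path Simulation". *Operations Research* 56:607–617.

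Hanneke, S., and K. Wang. 2024. "A Complete Characterization of Learnability for Stochastic Noisy Bandits". arXiv:2410.09597.

Hu, L., and S. Andradóttir. 2014. "A Penalty Function Approach for Simulation Optimization with Stochastic Constraints". In *Proceedings of the 2014 Winter Simulation Conference*. IEEE.

Hunter, S. R., and R. Pasupathy. 2013. "Optimal Sampling Laws for Stochastically Constrained Simulation Optimization on Finite Sets". *INFORMS Journal on Computing* 25:527–542.

Jin, R., S. Gao, and H. Lam. 2026. "A Min-Max Gradient Search Method for Constrained Simulation Optimization". arXiv:2606.07029.

Krieg, D. 2026. "Randomized versus Deterministic Optimization for Convex and Symmetric Input Classes". arXiv:2611.37642.

Maiti, A., Y. Xu, and K. Jamieson. 2026. "On the Power of Adaptivity for ε-Best Arm Identification in Linear Bandits". arXiv:2605.15663.

Nemirovsky, A. S., and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

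Novak, E. 1988. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer, Berlin.

Park, C., and S.-H. Kim. 2015. "Penalty Function with Memory for Discrete Optimization via Simulation with Stochastic Constraints". *Operations Research* 63:1195–1212.

Robbins, H. 1970. "Statistical Methods Related to the Law of the Iterated Logarithm". *Annals of Mathematical Statistics* 41:1397–1409.

Singh, S. 2021. "Continuum-Armed Bandits: A Function Space Perspective". In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*. PMLR 130.

Sion, M. 1958. "On General Minimax Theorems". *Pacific Journal of Mathematics* 8:171–176.

Wang, Y., S. Balakrishnan, and A. Singh. 2018. "Optimization of Smooth Functions with Noisy Observations: Local Minimax Rates". In *Advances in Neural Information Processing Systems 31*.

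Wasilkowski, G. W. 1984. "Some Nonlinear Problems Are as Easy as the Approximation Problem". *Computers & Mathematics with Applications* 10:351–363.

Wyner, A. D. 1975. "The Common Information of Two Dependent Random Variables". *IEEE Transactions on Information Theory* 21:163–179.

Zhou, Z., and J. C. Spall. 2026. "Blind Random Search with Noisy Measurements: Almost Sure Convergence and Convergence Rates". arXiv:2610.33302.
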